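# Inexact Secant Algorithms with Line Search Filter Method: Superlinear Convergence at Regular Solutions without the Dennis–Moré Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cai stated a superlinear convergence theorem for inexact secant filter algorithms under a Dennis–Moré condition on the generated matrices. We remove that condition. We consider six algorithms with updates from the convex Broyden class, near a solution with independent constraint gradients and a positive definite reduced Hessian. We assume that restoration steps are of the order of the constraint violation and that the Hessian of the Lagrangian is Dini continuous at the solution. Then unit steps are eventually accepted, and three of the six algorithms converge one-step Q-superlinearly when the forcing terms tend to zero. This holds for convergent runs with bounded, uniformly positive definite matrices. It also holds without any hypothesis on the generated matrices, either for starts near the solution with small forcing terms or for convergent runs that use a simple restart rule. The other three algorithms converge two-step Q-superlinearly, and an example shows that they can miss the one-step rate even with exact Hessians.

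## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, where $1\le m<n$. Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$.

Filter methods were introduced by Fletcher and Leyffer [1]. Wächter and Biegler [2, 3] developed a line search version, whose fast local convergence relies on second-order corrections and a Dennis–Moré type hypothesis. Ulbrich [4] showed, for a trust region method, that corrections can be avoided by putting the Lagrangian in the filter.

The secant algorithms of Fontecilla [5] split the step into a tangential and a normal part and update a full Hessian approximation along the tangential part only. With exact solves and unit steps, he obtained a two-step Q-superlinear rate, and a one-step rate at the cost of a further constraint evaluation per iteration. The theory of reduced Hessian methods is similar [6, 7, 8], and Byrd [9] and Yuan [10] showed that those methods can fail to be one-step superlinear. One-step rates have also been obtained with augmented Lagrangian updates [11], with special updates of the one-sided projected Hessian [12, 13], and with a separate estimate of the cross term [14].

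Inexact solves go back to Dembo et al. [15]. Wang et al. [16] combined them with secant steps and a filter, and Wang and Cai [17] studied the local rate of three such algorithms, ALG 1–3. Their Theorem 1 asserts Q-superlinear convergence of a run that converges to a regular solution. It requires the matrices $W_k$ to be bounded and uniformly positive definite on the tangent spaces, and the steps $d_k$ to satisfy

$$\|[W_k-\nabla^2_{xx}\mathcal L(x_k,\lambda_{k+1})]d_k\|=o(\|d_k\|).\tag{2}$$

The supporting lemmas also take the forcing terms to be $O(\|d_k\|)$. Condition (2) is a hypothesis about the outcome of the run. The update does not enforce it, because it never samples the normal part of $d_k$.

We prove superlinear convergence without (2). We treat ALG 1–3 and the three algorithms obtained by exchanging their pseudo-inverses. Throughout, the solution is regular, restoration steps near it have length $O(\|c(x_k)\|)$, and the part of the residual that is measured relative to the projected gradient has a vanishing forcing term.

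(i) With $C^2$ data, a convergent run of any of the six algorithms is R-superlinearly convergent under the matrix bounds of [17] (Theorem 1). For two of the six we also require bounded inverses.

(ii) If the Hessian of the Lagrangian is moreover Dini continuous at the solution, for example Hölder continuous, unit steps are eventually accepted and all six algorithms converge two-step Q-superlinearly. Three of them, including ALG 1, converge **one-step Q-superlinearly** whenever the forcing terms tend to zero. The matrix bounds can be dropped for starts near the solution with small forcing terms, and for convergent runs that use a restart rule (Theorem 2).

(iii) The other three algorithms, which include ALG 2 and ALG 3, can fail to converge one-step superlinearly although (2) holds. A fixed positive forcing term can also destroy the one-step rate (Proposition 1).

To our knowledge, the one-step rate in (ii) is new even for exact solves and unit steps. It comes from the symmetry of $W_k$. An error in the cross term at one iteration produces a tangential step at the next, and along tangential steps the matrix is asymptotically exact. Hence that error must be small.

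Our estimate for the matrices uses the potential function of Byrd and Nocedal [18]; see [19, 20] for the convex Broyden class. It also yields, for square-summable forcing terms, an error bound of the form $(C/k)^{k/2}$. Bounds of this form are known without constraints [20, 21], and global nonasymptotic bounds are known for convex problems with linear constraints [22].

Section 2 states the algorithms, and Section 3 contains the convergence analysis. Section 4 gives the examples, and Section 5 concludes.

## 2. Algorithms

Norms are Euclidean. Put $g=\nabla f$, $A=\nabla c\in\mathbb R^{n\times m}$ and $h=\frac12\|c\|^2$. Let $\Pi(x)$ be the orthogonal projection onto $\ker A(x)^T$, and define

$$p(x)=\Pi(x)g(x),\qquad \chi(x)=\|p(x)\|+\|c(x)\|.$$

Thus $\chi$ vanishes exactly at KKT points. A subscript $k$ denotes evaluation at $x_k$. For a symmetric positive definite $W_k$ and $A_k$ of full column rank, let

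$$S_k=(A_k^TW_k^{-1}A_k)^{-1},\quad N_k^W=W_k^{-1}A_kS_k,\quad N_k^I=A_k(A_k^TA_k)^{-1},\quad Q_k=I-N_k^WA_k^T.$$

Each algorithm selects a multiplier $\lambda_{k+1}$, a projection $P_k$ and a pseudo-inverse $A_k^\dagger$:

| | $\lambda_{k+1}$ | $P_k$ | $A_k^\dagger$ | matched |
|---|---|---|---|---|
| ALG 1 | $-(N_k^W)^Tg_k$ | $Q_k$ | $N_k^W$ | yes |
| ALG 1′ | $-(N_k^W)^Tg_k$ | $Q_k$ | $N_k^I$ | no |
| ALG 2 | $-(N_k^I)^Tg_k$ | $Q_k$ | $N_k^I$ | no |
| ALG 2′ | $-(N_k^I)^Tg_k$ | $Q_k$ | $N_k^W$ | yes |
| ALG 3 | $S_kc_k-(N_k^W)^Tg_k$ | $\Pi_k$ | $N_k^W$ | no |
| ALG 3′ | $S_kc_k-(N_k^W)^Tg_k$ | $\Pi_k$ | $N_k^I$ | yes |

It then computes

$$W_k\hat u_k=-\nabla_x\mathcal L(x_k,\lambda_{k+1})+r_k,\tag{3a}$$

$$u_k=P_k\hat u_k,\qquad v_k=-A_k^\dagger c_k,\qquad d_k=u_k+v_k,\tag{3b}$$

$$y_k=\nabla_x\mathcal L(x_k+u_k,\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_{k+1}),\tag{3c}$$

$$W_{k+1}=B_{\theta_k}(u_k,y_k,W_k)\ \text{ if }y_k^Tu_k>0,\qquad W_{k+1}=W_k\ \text{ otherwise}.\tag{3d}$$

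Here $\theta_k\in[0,1]$ is arbitrary, and

$$B_\theta(u,y,W)=W-\frac{Wuu^TW}{u^TWu}+\frac{yy^T}{y^Tu}+\theta(u^TWu)ww^T,\qquad w=\frac{y}{y^Tu}-\frac{Wu}{u^TWu}.\tag{4}$$

The values $\theta=0$ and $\theta=1$ give BFGS and DFP. The residual satisfies

$$\|r_k\|\le\eta_k\|c_k\|+\zeta_k\|p_k\|,\qquad \eta_k,\zeta_k\in[0,1].\tag{5}$$

The rule of [17] has $\zeta_k=0$, which forces exact solves at feasible points. The *matched* algorithms are those for which $d_k$ is the SQP step when $r_k=0$.

For the line search, put $d_k^\lambda=\lambda_{k+1}-\lambda_k$, $\mathcal L_k=\mathcal L(x_k,\lambda_k)$, and

$$m_k(\alpha)=\alpha(g_k^Td_k-\lambda_k^Tc_k)+\alpha(1-\alpha)c_k^Td_k^\lambda,\qquad \bar m_k=-m_k(1)-|c_k^Td_k^\lambda|.$$

**Algorithm 1.**

(1) Choose $x_0$, $\lambda_0$ and a symmetric positive definite $W_0$. Choose $\beta\in(0,\frac12)$, $\gamma_h,\gamma_{\mathcal L},\varsigma\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\tau_1,\nu>0$, $s_h>1$ and $s_{\mathcal L}\ge2s_h$. Set $\mathcal F_0=\{(h,\mathcal L):h\ge\nu\}$ and $k=0$.

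(2) Stop if $\chi_k=0$.

(3) Compute $\lambda_{k+1}$, $d_k$ and $W_{k+1}$. If $A_k$ is rank deficient, keep the old multiplier and matrix instead and go to Step 5.

(4) Set $\alpha_k^{\min}=\gamma_\alpha\gamma_h$ if $\bar m_k\le0$, and otherwise

$$\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_h,\ \gamma_{\mathcal L}h_k/\bar m_k,\ \tau_1h_k^{s_h}/\bar m_k^{s_{\mathcal L}}\}.\tag{6}$$

Try $\alpha=1,\varsigma,\varsigma^2,\dots$ as long as $\alpha\ge\alpha_k^{\min}$. Accept the first $\alpha$ for which $(h(x_k+\alpha d_k),\mathcal L(x_k+\alpha d_k,\lambda_k+\alpha d_k^\lambda))\notin\mathcal F_k$ and the following *decrease test* is passed. If

$$m_k(\alpha)<0\quad\text{and}\quad[-m_k(\alpha)]^{s_{\mathcal L}}\alpha^{1-s_{\mathcal L}}>\tau_1h_k^{s_h},\tag{7}$$

the test is

$$\mathcal L(x_k+\alpha d_k,\lambda_k+\alpha d_k^\lambda)\le\mathcal L_k+\beta m_k(\alpha).\tag{8}$$

Otherwise it is

$$h(x_k+\alpha d_k)\le(1-\gamma_h)h_k\quad\text{or}\quad\mathcal L(x_k+\alpha d_k,\lambda_{k+1})\le\mathcal L_k-\gamma_{\mathcal L}h_k.\tag{9}$$

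On acceptance, set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$, and go to Step 6.

(5) (Restoration.) Find $x_{k+1}$ with $h_{k+1}\le(1-\gamma_h)h_k$ and $(h_{k+1},\mathcal L_{k+1})\notin\mathcal F_k$.

(6) If $h_k>0$ and no step satisfying (7) was accepted, set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$, where

$$\mathcal G_k=\{(h,\mathcal L):h\ge(1-\gamma_h)h_k,\ \mathcal L\ge\mathcal L_k-\gamma_{\mathcal L}h_k\}.$$

Otherwise set $\mathcal F_{k+1}=\mathcal F_k$. Increase $k$ and return to Step 2.

Step 4 is finite. Indeed, $\alpha_k^{\min}>0$ unless $h_k=0$ and $g_k^Td_k<0$, and in that case every small $\alpha$ is accepted.

The line search is that of [17]. We have fixed three details of the method.

- In [17], ALG 1 has $P_k=I$. This agrees with $Q_k$ when $A_k^T\hat u_k=0$, in particular when $r_k=0$. Equation (7) of [17] presupposes this tangency.
- In [17], $y_k$ is defined by (3c) in their equation (2f), but in a projected form in their Step 10. We always use (3c).
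- We skip the update when $y_k^Tu_k\le0$, and we do not augment the filter at feasible points.

Call $k$ a *record index* if $\chi_k\le\chi_j$ for all $j<k$. One case of Theorem 2 uses the following optional rule, with any initial $\Lambda>0$.

**Restart rule.** Before Step 3, if $k$ is a record index and $\max\{\|W_k\|,\|W_k^{-1}\|\}>\Lambda$, replace $W_k$ by $W_0$ and double $\Lambda$.

## 3. Convergence Analysis

We consider infinite runs, so that $\chi_k>0$ for all $k$. The restart rule is off unless stated otherwise. Write $e_k=\|x_k-x^*\|$, $A_*=A(x^*)$, $W^*=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ and $\mathcal L^*=f(x^*)$.

### 3.1. Assumptions L

**L1.** $f$ and $c$ are twice continuously differentiable.

**L2.** $c(x^*)=0$ and $\nabla_x\mathcal L(x^*,\lambda^*)=0$.

**L3.** $A_*$ has full column rank.

**L4.** $W^*$ is positive definite on $\ker A_*^T$.

**LR.** There is $C_R$ such that Step 5, when called at a point near $x^*$, returns $x_{k+1}$ with $\|x_{k+1}-x_k\|\le C_R\|c_k\|$.

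Assumption LR is not made in [17], where the length of a restoration step is left free. It holds for Gauss–Newton restoration, $x\leftarrow x-A(A^TA)^{-1}c$. Near $x^*$, each such step has length $O(\|c\|)$ and at least halves $\|c\|$. The process ends because all points with sufficiently small $h$ lie outside $\mathcal F_k$.

Assumptions L are in force throughout this section. Two further conditions are used only where stated. Let

$$\omega(t)=t+\max_{\|x-x^*\|\le t}\|\nabla^2_{xx}\mathcal L(x,\lambda^*)-W^*\|.$$

**(B)** The $W_k$ are bounded, and there is $\kappa>0$ with $u^TW_ku\ge\kappa\|u\|^2$ whenever $A_k^Tu=0$. For ALG 3 and ALG 3′, the $W_k^{-1}$ are bounded as well.

**(D)** $\int_0^1\omega(t)\,dt/t<\infty$.

Condition (B) is the matrix hypothesis of [17]. The bound on $W_k^{-1}$ is used implicitly in equation (18) of that paper.

By L4, $H=W^*+\bar\mu A_*A_*^T$ is positive definite for some $\bar\mu>0$. The map $p(x)=\Pi(x)\nabla_x\mathcal L(x,\lambda^*)$ is $C^1$ near $x^*$. The derivative of $(p,c)$ at $x^*$ is $z\mapsto(\Pi(x^*)W^*z,A_*^Tz)$, which is injective by L4. Hence, near $x^*$,

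$$C^{-1}\|x-x^*\|\le\chi(x)\le C\|x-x^*\|.\tag{10}$$

With $z=x-x^*$, we have $A_*^Tz=c(x)+O(\|z\|^2)$ and

$$\mathcal L(x,\lambda)-\mathcal L^*=\tfrac12z^TW^*z+(\lambda-\lambda^*)^Tc(x)+O(\omega(\|z\|)\|z\|^2).\tag{11}$$

Since $z^TW^*z=z^THz-\bar\mu\|A_*^Tz\|^2$, there is $\kappa_0>0$ such that, near $x^*$,

$$\kappa_0\chi(x)^2-C\|c(x)\|^2\le\mathcal L(x,\lambda)-\mathcal L^*-(\lambda-\lambda^*)^Tc(x)\le C\chi(x)^2.\tag{12}$$

Fix $\mu\in\{0,1\}$, with $\mu=0$ for ALG 3 and ALG 3′. For positive definite $W$, put $\widehat W=W+\mu A_*A_*^T$ and

$$\psi(W)=\operatorname{tr}(H^{-1}\widehat W)-\ln\det(H^{-1}\widehat W)-n\ge0.$$

A bound on $\psi(W)$ confines $\widehat W$ to a compact set of positive definite matrices. Finally, set

$$\rho_k=\|(W_k-W^*)u_k\|/\|u_k\|,\qquad\text{with }\rho_k=0\text{ if }u_k=0.$$

In Lemmas 1–4, we fix $\Psi$ and assume $\psi(W_k)\le\Psi$. The constants $C$, the constants in $O(\cdot)$, and the thresholds meant by "small" depend only on $\Psi$, the problem, $C_R$ and the parameters of Step 1.

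**Lemma 1.** *If $e_k$ is small, then $W_k$ is bounded and uniformly positive definite on $\ker A_k^T$. Moreover,*

$$A_k^Tu_k=0,\quad A_k^Td_k=-c_k,\quad v_k=O(\|c_k\|),\quad\|u_k\|+\|\lambda_{k+1}-\lambda^*\|=O(\chi_k),\tag{13}$$

$$\Pi_kW_ku_k+p_k=O(\|c_k\|+\zeta_k\|p_k\|),\tag{14}$$

*and, for the matched algorithms,*

$$\Pi_kW_kd_k+p_k=O(\|r_k\|).\tag{15}$$

*There is $C_0\ge1$ such that $x_k$, $x_k+u_k$ and $x_k+d_k$ lie within $C_0\chi_k$ of $x^*$. With $\sigma_k:=\omega(C_0\chi_k)\ge\chi_k$ and $\alpha\in[0,1]$,*

$$c(x_k+\alpha d_k)=(1-\alpha)c_k+O(\alpha\chi_k^2),\tag{16}$$

$$p(x_k+\alpha d_k)=p_k+\alpha\Pi_kW^*d_k+O(\alpha\sigma_k\chi_k)\tag{17}$$

$$\qquad=(1-\alpha)p_k+\alpha\,O\big(\|c_k\|+(\rho_k+\zeta_k+\sigma_k)\chi_k\big).\tag{18}$$

*Proof.* We omit the index $k$. We have $0\prec W\preceq\widehat W$, and $A_*^Tu=O(e\|u\|)$ for $u\in\ker A^T$. This gives the first assertion.

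Let the columns of $Z$ be an orthonormal basis of $\ker A^T$, and put $J=Z(Z^TWZ)^{-1}Z^T$. Then

$$QW^{-1}=J,\quad N^W=(I-JW)N^I,\quad S=(N^W)^TWN^W,\quad \Pi WJ=\Pi,\quad\Pi WN^W=0.$$

So $J$, $N^W$ and $S$ are bounded. Both pseudo-inverses satisfy $A^TN=I$. Therefore $-N^Tg-\lambda^*=-N^T\nabla_x\mathcal L(x,\lambda^*)=O(\chi)$, which gives the multiplier bound.

If $P=Q$, then $u=-Jp+Jr$. For ALG 3 and ALG 3′, we have $\hat u=-Jp-N^Wc+W^{-1}r$, and so

$$u=-Jp-(N^W-N^I)c+\Pi W^{-1}r.$$

Here $W^{-1}$ is bounded because $\mu=0$. These formulas give (13) and (14). For the matched algorithms they give $d=-Jp-N^Wc+O(\|r\|)$, and hence (15).

The existence of $C_0$ follows from (10) and (13). Taylor expansion of $c$ and of $p=\Pi\,\nabla_x\mathcal L(\cdot,\lambda^*)$ gives (16) and (17). Finally, (18) follows from (14) and the decomposition $W^*d=Wu+(W^*-W)u+W^*v$. □

In particular, the unit step satisfies

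$$\chi(x_k+d_k)\le C\big(\|c_k\|+(\rho_k+\zeta_k+\sigma_k)\chi_k\big).\tag{19}$$

**Lemma 2.** *If $e_k$ is small, then*

$$\psi(W_{k+1})\le\psi(W_k)-\rho_k^2/C+C\sigma_k,\qquad\|W_{k+1}-W_k\|\le C(\rho_k+\sigma_k).\tag{20}$$

*Proof.* The case $u_k=0$ is trivial. Otherwise, divide $(u_k,y_k)$ by $\|u_k\|$ and call the result $(u,y)$. This does not change (4). By (13), $y=W^*u+O(\sigma_k)$. Put

$$\bar u=\Pi(x^*)u=u+O(\chi_k),\qquad \bar y=W^*\bar u=H\bar u.$$

The numbers $y^Tu$, $\bar y^T\bar u$, $u^TW_ku$ and $\bar u^TW_k\bar u$ are all at least $1/C$. Thus the update is not skipped, and (4) gives

$$W_{k+1}=W_k+O(\|y-W_ku\|),\qquad W_{k+1}=\overline W+O(\sigma_k),$$

where $\overline W=B_\theta(\bar u,\bar y,W_k)$ and $\theta=\theta_k$. The first relation proves the second estimate in (20).

Since $A_*^T\bar u=0$, we have $\overline W+\mu A_*A_*^T=B_\theta(\bar u,H\bar u,\widehat W_k)$. Formula (4) is covariant under linear changes of variables. Choose coordinates in which $H=I$ and $\bar u$ lies on the first axis. The update then reads

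$$\begin{pmatrix}q&b^T\\ b&F\end{pmatrix}\longmapsto\begin{pmatrix}1&0\\0&F-(1-\theta)bb^T/q\end{pmatrix}.$$

With the Schur complement $F'=F-bb^T/q$, we obtain

$$\psi(W_k)-\psi(\overline W)=(q-1-\ln q)+(1-\theta)\frac{\|b\|^2}{q}+\ln\Big(1+\theta\,\frac{b^TF'^{-1}b}{q}\Big).$$

Because $\widehat W_k$ lies in a compact set of positive definite matrices, the right side is at least $((q-1)^2+\|b\|^2)/C$, uniformly in $\theta$. In the original coordinates, this is bounded below by a constant multiple of $\|(W_k-W^*)\bar u\|^2=\rho_k^2+O(\chi_k)$.

In particular, $\psi(\overline W)\le\Psi$. The potential is Lipschitz continuous near this sublevel set, so $\psi(W_{k+1})=\psi(\overline W)+O(\sigma_k)$. The first estimate follows. □

Put $a_k=\alpha_k$ if Step 4 accepts a step, and $a_k=1-\sqrt{1-\gamma_h}$ if Step 5 is used.

**Lemma 3.** *There is $M\ge1$ such that, if $e_k$ and $\zeta_k$ are small, then $x_{k+1}-x_k=O(\chi_k)$ and $V=\|p\|+M\|c\|$ satisfies*

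$$V_{k+1}\le(1+C\rho_k^2)V_k,\qquad\|c_{k+1}\|\le(1-a_k)\|c_k\|+Ca_k\chi_k^2.\tag{21}$$

*Proof.* The step bound and the second inequality follow from (13), (16), LR and Step 5.

For a line search step, (16) and (18) give

$$V_{k+1}\le(1-\alpha_k)V_k+\alpha_kC\|c_k\|+\alpha_kC(1+M)(\rho_k+\zeta_k+\sigma_k)\chi_k.$$

Take $M\ge2C$, and then $\zeta_k+\sigma_k$ small. This gives $V_{k+1}\le[1+\alpha_k(C'\rho_k-\frac14)]V_k$. Now use $C'\rho_k-\frac14\le(C'\rho_k)^2$.

For a restoration step, $\|p_{k+1}\|\le\|p_k\|+C\|c_k\|$ and $\|c_{k+1}\|\le(1-a_k)\|c_k\|$. So $V_{k+1}\le V_k$ if $M$ is large enough. □

Next, we examine the unit step. Write $\chi^+=\chi(x_k+d_k)$, $h^+=h(x_k+d_k)$ and $\mathcal L^+=\mathcal L(x_k+d_k,\lambda_{k+1})$.

**Lemma 4.** *There are $\delta_1,\delta_2\in(0,1]$ with the following properties.*

*(a) If $e_k$, $\|\lambda_k-\lambda^*\|$, $\zeta_k$ and $\rho_k$ are at most $\delta_1$, then $\alpha=1$ passes the decrease test.*

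*(b) Let $e_k$ be small and $(h^+,\mathcal L^+)\in\mathcal G_j$. Then $\|c_j\|\le C\chi_k^2$. Moreover, for every $\Gamma\ge1$ there is $\varepsilon(\Gamma)>0$ such that, if $\chi_k\le\Gamma\chi_j$ and $e_j,e_k,\|\lambda_j-\lambda^*\|\le\varepsilon(\Gamma)$, then $\chi^+>\delta_2\chi_j$.*

*Proof.* (a) By (13),

$$m_k(1)=\nabla_x\mathcal L(x_k,\lambda^*)^Td_k-(\lambda_k-\lambda^*)^Tc_k.$$

First suppose that $\|c_k\|\ge C_2\chi_k^2$, where $C_2$ is a large constant. Then (16) gives $h^+\le(1-\gamma_h)h_k$. Also $|m_k(1)|\le(C/C_2+\delta_1)\|c_k\|$. Since $s_{\mathcal L}\ge2s_h$ and $\|c_k\|\le1$, condition (7) fails when $C_2$ is large and $\delta_1$ is small. So (9) is the applicable test, and it holds.

Now fix $C_2$ and suppose that $\|c_k\|<C_2\chi_k^2$. Put

$$z=x_k-x^*,\qquad q=z^TW^*z,\qquad\vartheta=\rho_k+\zeta_k+\sigma_k+\|\lambda_k-\lambda^*\|.$$

Since $A_*^Tz=O(\chi_k^2)$, we have $q\ge\chi_k^2/C$. By (19), $d_k=-z+O(\vartheta\chi_k)$. Together with (11), this gives

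$$m_k(1)=-q+O(\vartheta\chi_k^2),\qquad\mathcal L^+-\mathcal L_k=-\tfrac12q+O(\vartheta\chi_k^2),\qquad h_k=O(\chi_k^4).$$

As $\beta<\frac12$, both (8) and (9) hold when $\delta_1$ is small.

(b) The inequality $h^+\ge(1-\gamma_h)h_j$ and (16) give $\|c_j\|\le C\chi_k^2$. Under the additional hypotheses, $\|c_j\|\le C\Gamma^2\chi_j^2$. Writing $\varepsilon=\varepsilon(\Gamma)$, we get from (12), (13) and (16) that

$$\mathcal L_j-\gamma_{\mathcal L}h_j-\mathcal L^*\ge(\kappa_0-C\Gamma^4\varepsilon^2-C\Gamma^2\varepsilon)\chi_j^2,\qquad\mathcal L^+-\mathcal L^*\le C(\chi^+)^2+C\Gamma^2\varepsilon\chi_j^2.$$

For small $\varepsilon$, the inequality $\mathcal L^+\ge\mathcal L_j-\gamma_{\mathcal L}h_j$ therefore implies $C(\chi^+)^2\ge\frac12\kappa_0\chi_j^2$. □

The next lemma shows that inaccurate matrices, backtracking and restoration can delay progress only for a bounded number of iterations. Given $\varepsilon_1,\varepsilon_2>0$, call an index $j$ *close* if $e_j\le\varepsilon_1$ and $\|\lambda_j-\lambda^*\|\le\varepsilon_1$. Call $K$ *admissible* if the following hold:

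- $K$ is close, $\chi_K\le\varepsilon_2$, and $\zeta_k\le\varepsilon_1$ for all $k\ge K$.
- Each $j<K$ at which the filter was augmented either satisfies $\|c_j\|\ge\chi_K$, or is close and satisfies $\chi_j\ge\chi_K$.

**Lemma 5.** *For every $\Psi\ge0$, there are $\varepsilon_1,\varepsilon_2>0$, $\Gamma\ge1$ and an integer $T$ with the following property. Let $K$ be admissible and $\psi(W_K)\le\Psi$. Then there is a first index $K'>K$ with $\chi_{K'}\le\chi_K/2$. It is admissible and satisfies $K'\le K+T$. Every $k\in[K,K']$ is close and satisfies*

$$\chi_k\le\Gamma\chi_K,\qquad\psi(W_k)\le\psi(W_K)+CT\,\omega(C_0\Gamma\chi_K).\tag{22}$$

*Proof.* We use Lemmas 1–4 with the bound $\Psi+1$. The constants are chosen in the order $\Gamma,\delta,T,\varepsilon_1,\varepsilon_2$.

Suppose that Lemmas 2 and 3 apply at the indices $K,\dots,k-1$, and that the terms $C\sigma_i$ in (20) at these indices sum to at most $1$. Then

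$$\psi(W_k)\le\Psi+1,\qquad\sum_{i=K}^{k-1}\rho_i^2\le C_3,\qquad\chi_k\le V_k\le M\exp(CC_3)\chi_K=:\Gamma\chi_K.\tag{23}$$

Here $C_3$ and $\Gamma$ do not depend on $k-K$. Given $T$ and a small $\varepsilon_1$, take $\varepsilon_2$ small enough. Induction using (10), (13) and Lemma 3 then shows that (22) and (23) hold for $K\le k\le K+T$, and that all these indices are close.

By (19), we can fix $\delta\in(0,\delta_1]$ such that

$$\chi_k\le\Gamma\chi_K,\quad\|c_k\|\le\delta\chi_K,\quad\rho_k,\zeta_k,\sigma_k\le\delta\quad\Longrightarrow\quad\chi^+\le\tfrac12\delta_2\chi_K.\tag{24}$$

We now count the indices in $[K,K+T)$ at which $\rho_k>\delta$ or $\|c_k\|>\delta\chi_K$. By (23), there are at most $C_3/\delta^2$ of the first kind.

For the second kind, (13) gives

$$\bar m_k\le-g_k^Td_k+\lambda_{k+1}^Tc_k=-\nabla_x\mathcal L(x_k,\lambda_{k+1})^Td_k\le C\Gamma^2\chi_K^2.$$

At such an index, $h_k>\delta^2\chi_K^2/2$. Since $s_{\mathcal L}\ge s_h$ and $\chi_K\le1$, formula (6) shows that $a_k\ge a$, for some $a>0$ that depends on $\delta$ and $\Gamma$ but not on $T$. Summing the second inequality in (21) gives

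$$\sum_{k=K}^{K+T-1}a_k\|c_k\|\le\chi_K+CT\Gamma^2\chi_K^2\le2\chi_K$$

for small $\varepsilon_2$. So there are at most $2/(a\delta)$ indices of the second kind.

Choose $T>C_3/\delta^2+2/(a\delta)$ and $\varepsilon_1\le\min\{\delta,\varepsilon(2\Gamma)\}$. Take $\varepsilon_2$ so small that also $\sigma_k\le\delta$ on $[K,K+T]$. Then some $k\in[K,K+T)$ satisfies the hypotheses of (24).

If $\chi_j\le\chi_K/2$ for some $j\in(K,k]$, then $K'\le k$. Otherwise, we claim that the unit step is accepted at $k$. It passes the decrease test by Lemma 4(a), and $h^+<\nu$ for small $\varepsilon_2$. Consider a region $\mathcal G_j$ in the filter.

- If $\|c_j\|\ge\chi_K$, then $\mathcal G_j$ does not contain $(h^+,\mathcal L^+)$. Otherwise Lemma 4(b) would give $\|c_j\|\le C\Gamma^2\chi_K^2<\chi_K$.
- In every other case, $j$ is close and $\chi_j\ge\chi_K/2$. Then $\chi_k\le2\Gamma\chi_j$ and $\chi^+\le\delta_2\chi_j$, so Lemma 4(b) again excludes $\mathcal G_j$.

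This proves the claim, and (24) gives $K'=k+1$.

Finally, $\chi_{K'}\le\chi_K$, and every $j\in[K,K')$ is close and satisfies $\chi_j\ge\chi_{K'}$. Hence $K'$ is admissible. □

This proof is a forward induction. If a run stops or restarts after $K$, its bounds therefore remain valid up to that moment.

**Lemma 6.** *Suppose that $\zeta_k\to0$, that $K$ is admissible for $\Psi$, and that $\psi(W_k)\le\Psi$ for all $k\ge K$. Then $(x_k,\lambda_k)\to(x^*,\lambda^*)$ R-linearly, and*

$$\chi_k\le2\Gamma\chi_j\qquad(K\le j\le k).\tag{25}$$

*Moreover, there is $\delta_3>0$ such that the unit step is accepted at every large $k$ with $\rho_k\le\delta_3$.*

*Proof.* Put $K_0=K$ and $K_{i+1}=K_i'$. Lemma 5 gives $K_{i+1}-K_i\le T$, $\chi_{K_i}\le2^{-i}\chi_K$, and $\chi_k\le\Gamma\chi_{K_i}$ for all $k\ge K_i$. With (10) and (13), this proves R-linear convergence. For $K_i\le j<K_{i+1}$ we have $\chi_j>\chi_{K_i}/2$, which proves (25).

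Take $\delta_3\le\delta_1$. By Lemma 4(a), only the filter can reject the unit step at a large $k$ with $\rho_k\le\delta_3$. Fix a large $j_0$. Since $h^+\to0$ and the filter is augmented only at infeasible points, $(h^+,\mathcal L^+)\notin\mathcal F_{j_0}$ for large $k$.

Suppose that $(h^+,\mathcal L^+)\in\mathcal G_j$ with $j_0\le j<k$. In the rest of this proof, constants may depend on $\Gamma$. Lemma 4(b) and (25) give $\|c_j\|\le C\chi_j^2$ and $\chi^+>\delta_2\chi_j$. By (21) and (25),

$$\|c_k\|\le\max\Big\{\|c_j\|,\ C\max_{j\le i<k}\chi_i^2\Big\}\le C\chi_j^2.$$

Then (19) gives $\chi^+\le C(\chi_j+\rho_k+\zeta_k+\sigma_k)\chi_j$. This is a contradiction if $\delta_3$ is small and $j_0$ is large. □

We need one more observation. Suppose that $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and $\zeta_k\to0$. There are infinitely many record indices, since $0<\chi_k\to0$. For any fixed $\Psi$, **every large record index is admissible**. Indeed, all but finitely many $j$ are close, and the remaining filter entries have $\|c_j\|>0$. A similar choice of starting index is used in [3].

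We can now prove the convergence theorems. The first needs no smoothness beyond $C^2$.

**Theorem 1.** *Suppose that Assumptions L and (B) hold, $x_k\to x^*$, and $\zeta_k\to0$. Then each of the six algorithms converges R-superlinearly, that is, $e_k^{1/k}\to0$.*

*Proof.* Take $\mu=1$ if $P_k=Q_k$, and $\mu=0$ otherwise. Then $\psi(W_k)$ is bounded. For $\mu=0$, this is immediate from (B). For $\mu=1$, every limit point of $\{W_k\}$ is positive semidefinite and is positive definite on $\ker A_*^T$, so adding $A_*A_*^T$ makes it positive definite.

By (13), $\lambda_k\to\lambda^*$. Hence Lemma 6 applies at a large record index $K$. Summing (20) and using $\sigma_k\to0$ gives $\sum_{j=K}^k\rho_j^2=o(k)$.

Fix $\delta\in(0,\delta_3]$. The indices $k$ with $\rho_{k-1},\rho_k\le\delta$ have density one. At such a large index, $\alpha_{k-1}=\alpha_k=1$. Then (16), (19) and (25) give $\chi_{k+1}\le C\delta\chi_{k-1}$, with $C$ independent of $\delta$. At all other large indices, $\chi_{k+1}\le2\Gamma\chi_{k-1}$.

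Multiplying these inequalities over the indices of each parity gives $\limsup\chi_k^{1/k}\le\sqrt{C\delta}$. Now let $\delta\to0$. □

**Theorem 2.** *Suppose that Assumptions L and (D) hold and that $\zeta_k\to0$. Assume one of the following.*

*(i) $x_k\to x^*$ and (B) holds.*

*(ii) $e_0$, $\|\lambda_0-\lambda^*\|$ and $\sup_k\zeta_k$ are below a positive threshold. The threshold depends on the problem, the parameters, $C_R$ and the arbitrary positive definite matrix $W_0$.*

*(iii) $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and the restart rule is used.*

*Then $(x_k,\lambda_k)\to(x^*,\lambda^*)$ and the $W_k$ are bounded. For all large $k$, the unit step is accepted and there is no restoration or restart. Moreover, the following hold, with constants that may depend on the run.*

*(a) For all six algorithms, $e_{k+1}/e_{k-1}\to0$.*

*(b) For the matched algorithms ALG 1, ALG 2′ and ALG 3′, there is a square-summable sequence $\{\xi_k\}$ such that, for large $k$,*

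$$e_{k+1}\le\big(\xi_k+C(\eta_k+\zeta_k)\big)e_k.\tag{26}$$

*In particular, if $\eta_k\to0$, then $x_k\to x^*$ one-step Q-superlinearly.*

*(c) For all six algorithms, if $\sum\zeta_k^2<\infty$, then $e_k\le(C/k)^{k/2}$ for all $k\ge1$.*

*Proof.* **The matrices.** Given $\Psi_0$, take the constants of Lemma 5 for $\Psi=\Psi_0+1$. Since $\omega$ is nondecreasing,

$$\sum_{i\ge0}\omega(2^{-i}t)\le\frac1{\ln2}\int_0^{2t}\frac{\omega(s)}s\,ds.\tag{27}$$

By (D), the right side tends to zero with $t$. Suppose that $K$ is admissible, $\psi(W_K)\le\Psi_0$, and $\chi_K$ is small enough. Apply Lemma 5 repeatedly. By (22) and (27), the total increase of $\psi$ is at most $1$. Thus

$$\psi(W_k)\le\Psi_0+1\qquad(k\ge K).\tag{28}$$

We check that such a $K$ exists in each case. In case (i), choose $\mu$ as in Theorem 1 and take a large record index. In case (ii), take $\mu=0$, $K=0$ and $\Psi_0=\psi(W_0)$.

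In case (iii), take $\mu=0$. Suppose that there are infinitely many restarts, so that $\Lambda\to\infty$. A late restart index $K$ is admissible and has $W_K=W_0$. Hence (28), with $\Psi_0=\psi(W_0)$, holds up to and including the next test that triggers a restart. This is impossible once $\Lambda$ exceeds the bounds on $\|W\|$ and $\|W^{-1}\|$ over $\{\psi\le\Psi_0+1\}$. So there are finitely many restarts. After the last one, $\|W_K\|,\|W_K^{-1}\|\le\Lambda$ at every record index, and we take a large record index.

Lemma 6 now applies in all three cases. R-linear convergence and (27) give $\sum\sigma_k<\infty$. Then (20) gives

$$\sum\rho_k^2<\infty.$$

By Lemma 6, the unit step is accepted for all large $k$. From now on, $k$ is large.

**Parts (a) and (c).** By (16), (19) and (25),

$$\chi_{k+1}\le C\chi_{k-1}^2+C(\rho_k+\zeta_k+\sigma_k)\chi_k,\qquad\chi_k\le C\chi_{k-1}.$$

This proves (a). It also shows that $\Phi_k=\chi_k+\chi_{k-1}^{3/2}$ satisfies

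$$\Phi_{k+1}\le b_k\Phi_k,\qquad b_k=C(\rho_k+\zeta_k+\sigma_k+\chi_{k-1}^{1/2}).$$

If $\sum\zeta_k^2<\infty$, then $\Sigma=\sum b_k^2$ is finite. For a fixed large $k_0$, the arithmetic–geometric mean inequality gives

$$\Phi_k\le\Phi_{k_0}\big(\Sigma/(k-k_0)\big)^{(k-k_0)/2}\qquad(k>k_0).$$

This implies (c).

**Part (b).** Put

$$E=W_k-W^*,\qquad u=u_{k+1},\qquad\vartheta=\rho_k+\rho_{k+1}+\sigma_k+\eta_k+\zeta_k.$$

By (15) and (17),

$$p_{k+1}=-\Pi_kEd_k+O(\vartheta\chi_k).\tag{29}$$

We have no direct bound showing that $Ed_k$ is small, because $d_k$ has a normal part. We therefore test (29) against the next tangential step $u$. By (20),

$$\|Eu\|\le(\rho_{k+1}+\|W_{k+1}-W_k\|)\|u\|\le C\vartheta\|u\|.$$

Also $\Pi_ku-u=(\Pi_k-\Pi_{k+1})u=O(\chi_k\|u\|)$. Since $E$ is symmetric, it follows that

$$|u^Tp_{k+1}|\le|d_k^TEu|+C\vartheta\chi_k\|u\|\le C\vartheta\chi_k\|u\|.\tag{30}$$

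On the other hand, $c_{k+1}=O(\chi_k^2)$, so (14) at the index $k+1$ reads

$$\Pi_{k+1}W_{k+1}u+p_{k+1}=O(\chi_k^2+\zeta_{k+1}\|p_{k+1}\|).\tag{31}$$

Take the inner product of (31) with $u$. Using (30) and $u^TW_{k+1}u\ge\|u\|^2/C$, we obtain

$$\|u\|\le C(\vartheta\chi_k+\zeta_{k+1}\|p_{k+1}\|),$$

which is trivially true if $u=0$. Substituting this into (31) gives the same bound for $\|p_{k+1}\|$. Since $\zeta_{k+1}\to0$, the last term can be absorbed, and so $\|p_{k+1}\|\le C\vartheta\chi_k$.

Together with $c_{k+1}=O(\chi_k^2)$ and (10), this proves (26) with $\xi_k=C(\rho_k+\rho_{k+1}+\sigma_k)$. □

In case (ii), the iterates never leave the neighborhood in which (10) holds. A run that terminates therefore does so at $x^*$.

For the matched algorithms with $\eta_k\to0$, relations (26) and (29) give $\Pi_k(W_k-W^*)d_k=o(\|d_k\|)$. This is the projected condition of Boggs et al. [23]. Here it is a conclusion of the analysis.

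## 4. Examples

We report no numerical experiments. Instead, we compute some runs exactly, to show that both restrictions on the one-step rate in Theorem 2(b) are needed. The alternating pattern resembles that of [9, 10], but here the matrices are generated by the update and the steps pass through the filter.

**Proposition 1.** *Let $n=2$ and $m=1$, and use BFGS updates with $W_0=I$ and $\zeta_k=0$.*

*(a) For each of ALG 1′, ALG 2 and ALG 3, there are a $C^\infty$ problem and a run with $r_k=0$ such that $\limsup e_{k+1}/e_k\ge1/\sqrt5$.*

*(b) For each matched algorithm and each $\eta\in(0,1]$, there are a $C^\infty$ problem and a run with $\eta_k=\eta$ such that $\limsup e_{k+1}/e_k\ge\eta/(3\sqrt2)$.*

*In both cases, $x_k\to x^*$, every step is a unit step, and L1–L4, (B) and (D) hold. Moreover, $W_k=\nabla_{xx}^2\mathcal L(x_k,\lambda_{k+1})$ for all $k\ge1$, so (2) holds.*

*Proof.* Put $\ell=1$ in (a) and $\ell=3/\eta$ in (b). Take $t_0>0$ small, and set $t_{j+1}=\exp(-1/t_j)$. Let $\phi$ be a $C^\infty$ function that is supported in $(\frac12,\frac32)$ and equals $1$ near $1$. For $x=(a,b)$, define

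$$f(x)=\tfrac12a^2+ab+b^2,\qquad c(x)=b-\varphi(a),\qquad\varphi(a)=\ell\sum_{j\ge0}t_{j+1}\,\phi(|a|/t_j).$$

The summands have disjoint supports, and $t_{j+1}$ decays faster than every power of $t_j$. So $\varphi$ is $C^\infty$, and all its derivatives vanish at $0$. We have

$$x^*=0,\qquad\lambda^*=0,\qquad W^*=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Start from $x_0=(t_0,0)$ and $\lambda_0=0$, with $r_0=0$. All six algorithms give $u_0=(-t_0,0)$ and $y_0=W^*u_0$. Hence $W_1=W^*$ and $x_0+d_0=(0,\ell t_1)$.

Now suppose that $W_k=W^*$, $x_k=(a,b)$, $\varphi'(a)=0$ and $r_k=\varrho\,(1,1)$. Then $N_k^I=(0,1)^T$ and $N_k^W=(-1,1)^T$. Writing $\varphi=\varphi(a)$, we obtain:

| | $x_k+u_k$ | $x_k+d_k$ |
|---|---|---|
| ALG 1′, 2 | $(\varrho-b,\ b)$ | $(\varrho-b,\ \varphi)$ |
| ALG 3 | $(\varrho-\varphi,\ b)$ | $(\varrho+b-2\varphi,\ \varphi)$ |
| ALG 1, 2′ | $(\varrho-b,\ b)$ | $(\varrho-\varphi,\ \varphi)$ |
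| ALG 3′ | $(\varrho-\varphi,\ b)$ | $(\varrho-\varphi,\ \varphi)$ |

If $\varphi'$ also vanishes at the first coordinate of $x_k+u_k$, then $y_k=W^*u_k$, and so $W_{k+1}=W^*$.

In (a), take $\varrho=0$. In (b), take $\varrho=0$ for even $k$ and $\varrho=t_j$ for $k=2j-1$. With unit steps, $x_1=(0,\ell t_1)$, and for $j\ge1$ we get:

| | $x_{2j}$ | $x_{2j+1}$ |
|---|---|---|
| (a), ALG 1′ and 2 | $(-t_j,0)$ | $(0,t_{j+1})$ |
| (a), ALG 3 | $(t_j,0)$ | $(-2t_{j+1},t_{j+1})$ |
| (b) | $(t_j,0)$ | $(-\ell t_{j+1},\ell t_{j+1})$ |

Every first coordinate of $x_k$ or $x_k+u_k$ is $0$, or $\pm t_j$, or a point outside the supports. So $\varphi'=\varphi''=0$ at all these points. This justifies the induction and the assertion about $W_k$.

In all cases, $|c_{2j}|=|c_{2j+1}|=\ell t_{j+1}$. In (b), $\|r_{2j-1}\|=\sqrt2\,t_j\le\eta|c_{2j-1}|$, so (5) holds. The ratios $e_{2j+2}/e_{2j+1}$ in the three rows are $1$, $1/\sqrt5$ and $\eta/(3\sqrt2)$.

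It remains to check that the unit steps are accepted. The constants below do not depend on $t_0$, and $\lambda_k=O(e_{k-1})$ for $k\ge1$. For small $t_0$, we have $h_{k+1}<\nu$ and $h_{k+1}<(1-\gamma_h)h_i$ for all $i<k$. So the filter never rejects the step.

For $k=2j$,

$$m_k(1)=-t_j^2+O(t_{j+1}),\qquad\mathcal L_{k+1}-\mathcal L_k=-\tfrac12t_j^2+O(t_{j+1}),\qquad h_k=O(t_{j+1}^2).$$

Hence both (8) and (9) hold. For $k=2j+1$, we have $m_k(1)=O(t_j|c_k|)$, so (7) fails. Also $h_{k+1}\le(1-\gamma_h)h_k$, so (9) holds. □

Part (a) shows that, with $y_k$ defined as in (3c), the Q-superlinear assertion of [17, Theorem 1] fails for ALG 2 and ALG 3. Under the hypotheses of Theorem 2, exchanging their pseudo-inverses restores the one-step rate when $\eta_k\to0$. Part (b) shows that the term $C\eta_k$ in (26) has the correct order.

## 5. Conclusions

At a regular solution, and with restoration steps of the order of the constraint violation, the inexact secant filter algorithms converge superlinearly without a Dennis–Moré hypothesis. With $C^2$ data, bounded matrices as in (B), and $\zeta_k\to0$, convergent runs are R-superlinear. In the three settings of Theorem 2, which require a Dini continuous Hessian, exactly the three matched algorithms are guaranteed to be one-step Q-superlinear for vanishing forcing terms. They need no second-order correction and no additional constraint evaluation.

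The results concern the behavior near a solution, and we have not proved global convergence. We also do not know whether (D) can be removed from Theorem 2, or whether (B) can be removed from case (i) without restarts.
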